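\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{\LARGE \bf Fault Diagnosis in Stochastic Discrete Event Systems
with Independent Unbounded Observation Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fault diagnosis of finite stochastic discrete event systems is studied when every observation is delayed by an independent random number of steps. Observations carry no time stamps and may overtake each other; the diagnoser knows the delay laws and the step of each arrival. For laws with full support and finite mean, it is proved that diagnosability with vanishing error does not depend on the laws. It fails exactly when a faulty and a healthy path, of equal length and with equal counts of observable events, reach recurrent states that cannot be separated even without delay. Verifying diagnosability is then coNP-complete. An exact condition is also given for power-law delays of exponent below two. Finally, for geometric delays with means of order $d$, the time that a diagnosable system needs to reach a small error is shown to be either polynomially bounded in $d$ or $\exp(d^{1+o(1)})$, and it is decidable which case holds.
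\end{abstract}

\section{INTRODUCTION}

A fault must be noticed before it can be repaired. For discrete event systems (DES), this requirement is expressed by diagnosability \cite{sampath}. Its stochastic version, AA-diagnosability \cite{thorsley}, asks that the probability of a wrong verdict can be made arbitrarily small by waiting. When observations are received at once, this property is decidable in polynomial time \cite{bertrand}, by comparing hidden Markov chains \cite{chen,kiefer}.

Observations sent over a network arrive late, and possibly out of order. Diagnosis and prognosis under delay have mostly been studied in the worst case, with a known delay bound \cite{qiu,takai,nunes,wangTAC}. Our starting point is the work of Wang, Baldi, Yu and Yin \cite{wang}, in which an observation sent over a distance $D$ with transmission efficiency $T$ is late by at most $\lceil D/T\rceil$ steps. That work proposes multiple delays and stochastic models for further study. A delay bound keeps the channel finite-state. Without a bound, logical diagnosability is undecidable already for two sites with order-preserving channels \cite{sengupta}. For stochastic plants, likelihoods under insertions, deletions and transpositions are computed in \cite{athanasopoulou}. We know of no characterization of diagnosability under unbounded random delays. Plant and channel then form a hidden Markov chain with infinitely many states, to which \cite{bertrand,chen,kiefer} do not apply.

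This paper gives such a characterization. Delays are independent, each observable event has its own known delay law, and the diagnoser sees the step at which each message arrives. We obtain three results.
\begin{enumerate}
\item For laws with full support and finite mean, diagnosability is equivalent to a condition on the plant alone (Theorem~\ref{main}), which is coNP-complete (Theorem~\ref{complexity}). Within this class of laws, a faster network never makes an undiagnosable system diagnosable.
\item If an event has a delay law that decays no faster than $j^{-\gamma}$ with $\gamma<2$, its count is lost whenever the event keeps recurring. The condition changes in exactly this respect (Theorem~\ref{main}).
\item Transmission efficiency governs the diagnosis time. For geometric delays with means of order $d=1/T$, a diagnosable system reaches a small error either in time polynomial in $d$ or only in time $\exp(d^{1+o(1)})$. A linear condition on event counts separates the two cases (Theorem~\ref{time}).
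\end{enumerate}

The closest results that we know belong to probability theory. The recovery of a renewal input from the output of an infinite-server queue is studied in \cite{kendall}. Holroyd and Soo \cite{holroyd} showed that deleting one point from an independently perturbed copy of $\Z$ is noticeable when the perturbations have finite mean. Peres and Sly \cite{peres} showed that it is not for stable perturbations of index below one. These are the analogues of our two regimes for a plant that emits one event periodically. We also use the standard generating functional of a randomly displaced point process \cite{daley}, and pairs of paths as in the twin plant of \cite{jiang}.

Section~\ref{pre} presents the plant model, and Section~\ref{def} the channel and the notion of diagnosability. Section~\ref{ver} proves the characterization. Section~\ref{eff} studies the diagnosis time, and Section~\ref{con} lists the remaining questions.

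\section{Preliminaries}\label{pre}

Consider a stochastic automaton
\begin{equation}
G=(X,E,\alpha,x_0),
\end{equation}
with finite state set $X$, finite event set $E$ and initial state $x_0$. In each step, $G$ moves from its state $x$ to $x'$ with event $e$ with rational probability $\alpha(x,e,x')$. The events in $E_o\subseteq E$ are observable, and the fault $f$ is not. After doubling $X$, we may assume that the state records whether $f$ has occurred.

A \emph{path} $s$ is a finite sequence of consecutive transitions of positive probability. Its length is $|s|$, and $\#s\in\Z^{E_o}$ counts its observable events. A path from $x_0$ is \emph{faulty} if it contains $f$, and \emph{healthy} otherwise. A \emph{class} is a bottom strongly connected component of $G$, and its states are \emph{recurrent}. Almost every run enters a class. An event \emph{recurs at} a recurrent state $x$ if it labels a transition of the class of $x$.

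Let $q_t$ be the state after step $t$. Let $Y_t$ be the unit vector $\mathbf e_a$ if $a\in E_o$ occurs in step $t$, and $0$ if the step is unobservable. Put $S_n=Y_1+\dots+Y_n$, and let $P_x$ be the law of $Y=(Y_t)_{t\ge1}$ when $G$ starts in $x$. Two measures \emph{overlap} if they are not mutually singular. We write $x\approx x'$ if $P_x$ and $P_{x'}$ overlap, that is, if their total variation distance is less than one. This relation is decidable in polynomial time \cite{chen}.

A \emph{circulation} on a class is a real weighting of its transitions with equal inflow and outflow at each state. We identify a path with its vector of transition multiplicities, and extend $\#$ and $|\cdot|$ linearly. For recurrent $x$, let
\begin{equation}
V(x)=\{\#\phi : |\phi|=0\},
\end{equation}
where $\phi$ ranges over the circulations on the class of $x$. Intuitively, $V(x)$ consists of the directions in which the event counts can fluctuate without bound.

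The stationary transition frequencies of a class form a positive rational circulation. We use Euler's theorem in the following form. If $r$ is a path in a class, $\phi$ is an integer circulation, and $r+\phi$ is positive on every transition of the class, then $r+\phi$ is a path with the same end points as $r$.

\subsection{Illustrative example}

A dosing pump reports each stroke by the event $a$, while an idle step $\tau$ is unobservable. Start-up takes two steps. With equal probabilities it is healthy ($\tau\tau$), or a fault causes one spurious stroke ($fa$). In both cases the pump then runs through independent two-step cycles, in the same way.

\begin{example}\label{pump}(Three pumps).
In $G_1$, every cycle is $a\tau$. In $G_2$, a fair coin selects $aa$ or $\tau\tau$. In $G_3$, a fair coin selects $a\tau$ or $\tau\tau$. Without delay, $Y_2$ reveals the fault in all three pumps. Worst-case delays of up to two steps hide it forever in $G_1$: the faulty strokes at steps $2,3,5,\dots$ can arrive at steps $3,5,7,\dots$, where a healthy pump makes its strokes. \hfill$\Box$
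\end{example}

\section{Diagnosability with Randomly Delayed Observation}\label{def}

\subsection{Diagnosis with Random Delay}

Each $a\in E_o$ has a delay law $\nu_a$ on $\{0,1,2,\dots\}$. An occurrence of $a$ in step $t$ emits a message, which arrives in step $t+j$ with probability $\nu_a(j)$. Given the run, the delays are independent. A message contains only the name of its event. The diagnoser therefore observes $N=(N_t)_{t\ge1}$, where $N_{t,a}$ is the number of messages $a$ that arrive in step $t$. Let $F$ be the set of runs containing $f$.

\begin{definition}\label{diag}($\nu$-diagnosability).
Let
\begin{equation}
\err(t)=\min_{\psi}\Pr\big(\psi(N_1,\dots,N_t)\ne 1_F\big),
\end{equation}
where $\psi$ ranges over the $\{0,1\}$-valued functions. We call $G$ \emph{$\nu$-diagnosable} if $\err(t)\to0$. The \emph{diagnosis time} is $K(\varepsilon)=\min\{t:\err(t)\le\varepsilon\}$.
\end{definition}

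\begin{remark}\label{sing}
Replacing $F$ by ``$f$ occurs by step $t$'' changes $\err(t)$ by at most the probability of a first fault after step $t$. This probability tends to zero and does not involve the channel. Thus Definition~\ref{diag} is the requirement of AA-diagnosability, applied to $N$. Moreover, $\err(t)$ is the common mass of $\Pr(N\in\cdot\,,F)$ and $\Pr(N\in\cdot\,,F^c)$ on the first $t$ steps. By martingale convergence, $G$ is $\nu$-diagnosable if and only if these two measures do not overlap. \hfill$\Box$
\end{remark}

We call $a$ \emph{light} if $\nu_a$ has finite mean and $\nu_a(j)>0$ for all $j\ge0$. We call $a$ \emph{heavy} if $\nu_a(j)\ge c(1+j)^{-\gamma}$ for all $j\ge 0$, with some $c>0$ and $\gamma<2$. Geometric and Poisson laws are light. A power law is light if its exponent is above two, and heavy if it is below two.

\subsection{Twins}

\begin{definition}(Twin).
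A \emph{twin} is a pair $(s,s')$ of paths from $x_0$ of equal length, with $s$ faulty and $s'$ healthy, that end in recurrent states $x\approx x'$. Its \emph{imbalance} is $b=\#s-\#s'$. The twin is \emph{balanced} if $b=0$, and \emph{modular} if $b\in V(x)$.
\end{definition}

Neither property refers to the channel. The imbalance of a modular twin violates no linear conservation law of the class, although it may violate a congruence.

\begin{example}\label{twins}(Twins of the pumps).
In $G_1$, every twin has $b=1$ and $V(x)=\{0\}$, so no twin is modular. In $G_2$, two paths that stop in mid-cycle can form a twin only if their last events agree. Hence $b$ is always odd, while $V(x)=\mathbb R$: all twins are modular, and none is balanced. In $G_3$, the twin $(fa\tau\tau,\tau\tau a\tau)$ is balanced. \hfill$\Box$
\end{example}

\section{Verification of Diagnosability}\label{ver}

We first identify statistics of the plant that can be recovered from the arrivals. We then show that they decide diagnosability.

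\subsection{Statistics That Survive the Delay}

Fix an integer $p\ge1$ divisible by the period of every class. From a recurrent state $x$, the chain $(q_{pn})$ moves in a set on which its transition matrix is primitive. Let $\pi_x$ be its stationary law. The \emph{steady regime} of $x$ is the two-sided run $(q_t,Y_t)_{t\in\Z}$ in which every $q_{pn}$ has law $\pi_x$. It is stationary and mixing under the shift by $p$.

A \emph{settled pair} consists of a faulty path $s$ and a healthy path $s'$ from $x_0$ that have the same length, divisible by $p$, and end in recurrent states $x,x'$. Fix such a pair and a set $I\subseteq E_o$. For a path or circulation $r$, put
\[
[r]=\big((\#r)_{a\in I},|r|\big).
\]
Let $\Gamma$ be the quotient of $\Z^I\times\Z$ by the subgroup generated by the vectors $[r]$ of the closed paths in the classes of $x$ and $x'$. For $y$ in the class of $x$, let $h(y)\in\Gamma$ be the image of $[sr]$, where $r$ is a path from $x$ to $y$. Appending a path back to $x$ shows that the choice of $r$ is irrelevant.

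For each character $\chi$ of $\Gamma$, define the complex measure
\begin{equation}
\mu_\chi=\sum_y\pi_x(y)\,\chi(h(y))\,P_y .
\end{equation}
Define $h'$ and $\mu'_\chi$ in the same way from $s'$. For the trivial character, $\mu_1$ and $\mu'_1$ are the emission laws of the steady regimes.

\begin{lemma}\label{extend}
If $\mu_1=\mu_1'$, then $(s,s')$ extends to a twin. If $\mu_\chi=\mu'_\chi$ for all $\chi$, then it extends to a twin with $b_a=0$ for all $a\in I$.
\end{lemma}

\begin{proof}
If $\mu_1=\mu_1'$, there are states $y\approx y'$ in the supports of $\pi_x$ and $\pi_{x'}$. For large $n$, they are reachable from $x$ and $x'$ in exactly $pn$ steps. This proves the first statement.

Distinct elements of $\Gamma$ are linearly independent as functions of $\chi$. The second hypothesis therefore gives, for every $\zeta\in\Gamma$,
\[
\sum_{h(y)=\zeta}\pi_x(y)P_y=\sum_{h'(y')=\zeta}\pi_{x'}(y')P_{y'} .
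\]
Hence there are $y\approx y'$ with $h(y)=h'(y')$. Take paths $r$ from $x$ to $y$ and $r'$ from $x'$ to $y'$. By the definition of $\Gamma$,
\begin{equation}\label{bal}
[sr]+[\phi]=[s'r']+[\phi']
\end{equation}
for some integer circulations $\phi,\phi'$ on the two classes. Since $\mu_1=\mu_1'$, each observable event has the same frequency in both classes. So \eqref{bal} remains true if we add to $\phi$ and $\phi'$ the same multiple of the respective stationary circulations. A suitable multiple makes both of them integer and positive. By Euler's theorem, $r+\phi$ and $r'+\phi'$ are then the required extensions.
\end{proof}

Let $\ell^1$ be the space of summable complex arrays indexed by $t\in\Z$ and by the observable events that recur at $x$ or at $x'$. Write $w^Y=\prod_{t,a}w_{t,a}^{Y_{t,a}}$. Given complex functions $g,g'$ on the states, define, for $w\in1+\ell^1$,
\begin{equation}\label{Psi}
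\Psi(w)=\Ex[g(q_0)w^Y],\qquad \Psi'(w)=\Ex'[g'(q_0)w^Y],
\end{equation}
where the expectations refer to the steady regimes of $x$ and $x'$. These functionals are continuous for the $\ell^1$ norm, but in general not for the supremum norm. The channel will reveal them on a set that is only guaranteed to be dense for the latter norm. We bridge this gap by comparing their zeros.

\begin{lemma}\label{unique}
Let $\mathcal A$ be a complex affine subspace of $1+\ell^1$ that is dense for the supremum norm. If $\Psi=\Psi'$ on $\mathcal A$, then $\Psi=\Psi'$ on $1+\ell^1$.
\end{lemma}

\begin{proof}
Let $\mathcal W_L$ be the set of arrays that equal $1$ outside $-pL<t\le pL$. On $\mathcal W_L$, both functionals are polynomials of degree at most one in each variable. By approximating an affine basis, we find affine maps $A_n:\mathcal W_L\to\mathcal A$ with $\|A_nw-w\|_\infty\to0$ uniformly on bounded sets. We claim that, on any ball of $\mathcal W_L$ and for large $n$,
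\begin{equation}\label{factor}
\Psi(A_nw)=c_n(w)\Psi_n(w),
\end{equation}
where both factors are holomorphic, $c_n$ has no zero, and $\Psi_n\to\Psi$ uniformly.

Let $Q$ be the primitive matrix with stationary row vector $\pi=\pi_x$. Let $Q_j$ be the matrix of the steps $pj+1,\dots,pj+p$, with emissions weighted by $A_nw$. Then $\Psi(A_nw)=\pi(\prod_{j\in\Z}Q_j)\one$, with $\mathrm{diag}(g)$ inserted before $Q_0$. For $j\ge L$ and $j<-L$, the numbers $\delta_j=\|Q_j-Q\|$ are summable. Their supremum $\delta$ tends to zero as $n\to\infty$, uniformly on the ball.

Choose a norm in which $Q$ contracts $\ker\pi$ by a factor $\kappa<1$. If $\pi v=0$ and $\|v\|\le1$, then
\[
Q_j(\one+v)=(1+O(\delta_j))(\one+v'),
\]
where $\pi v'=0$ and $\|v'\|\le\kappa\|v\|+O(\delta_j)$. Iterating and passing to the limit, we find that $v_+=(\prod_{j\ge L}Q_j)\one$ satisfies $v_+=(\pi v_+)(\one+O(\delta))$, with
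\[
|\pi v_+|\ge\prod_{j\ge L}(1-O(\delta_j))>0 .
\]
The same argument for rows shows that $v_-=\pi\prod_{j<-L}Q_j$ equals $(v_-\one)(\pi+O(\delta))$, with $v_-\one\ne0$. Both vectors are holomorphic in $w$. Taking $c_n=(v_-\one)(\pi v_+)$ proves \eqref{factor}. The same factorization holds for $\Psi'$. By hypothesis, $\Psi_n$ and $\Psi_n'$ thus have the same zeros.

If $\Psi$ vanishes on $1+\ell^1$, then all $\Psi_n'$ vanish, and so does $\Psi'$. By symmetry, we may assume that neither functional vanishes identically on $\mathcal W_L$ for large $L$. Take a zero of $\Psi$ in $\mathcal W_L$, and a complex line through it on which $\Psi$ is not identically zero. By Hurwitz's theorem, this point is a limit of zeros of $\Psi_n$. It is therefore a zero of $\Psi'$. The converse holds as well.

The two polynomials are square-free, since they have degree at most one in each variable. Having the same zeros, they are proportional. The ratio does not depend on $L$, so $\Psi'=c\Psi$ on $1+\ell^1$ by continuity. By \eqref{factor}, $\Psi$ is nonzero at some point of $\mathcal A$. Hence $c=1$.
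\end{proof}

For a bounded array $z$, define
\begin{equation}
(\nu z)_{t,a}=\sum_{j\ge0}\nu_a(j)z_{t+j,a}.
\end{equation}
This is the mean of $z$ at the arrival of a message $a$ emitted in step $t$.

\begin{lemma}\label{survive}
Suppose that each $a\in I$ has finite mean delay or recurs neither at $x$ nor at $x'$. If the laws of $N$ given $s$ and given $s'$ overlap, then $\mu_\chi=\mu'_\chi$ for all $\chi$.
\end{lemma}

\begin{proof}
Write $\chi(v,n)=\omega^n\prod_{a\in I}\theta_a^{v_a}$, and put $\theta_a=1$ for $a\notin I$. Use $g=\chi\circ h$ and $g'=\chi\circ h'$ in \eqref{Psi}. Let $\sigma_{t,a}=\theta_a$ for $t\le0$, and $\sigma_{t,a}=1$ for $t>0$. For an array $z$ that differs from $\sigma$ in finitely many entries, consider the observable statistic
\begin{equation}\label{W}
W_n=\omega^n\prod_{t\ge1}\prod_a z_{t-n,a}^{N_{t,a}},\qquad n\in p\mathbb N .
\end{equation}
We show that, given $s$, its averages converge almost surely to $\Psi(\nu z/\sigma)$, where the division is entrywise.

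For $n\ge|s|$ we have $\omega^n\prod_a\theta_a^{S_{n,a}}=g(q_n)$. Hence $W_n$ is $g(q_n)$ times a product over all messages, in which a message $a$ emitted at $t$ and received at $t'$ contributes
\[
z_{t'-n,a}/\sigma_{t-n,a}.
\]
Define $\tilde W_n$ by this product formula in the steady regime. Call a message \emph{active} if its factor is not $1$. An active message either arrives within a fixed distance of $n$, or is in transit at $n$ and has $\theta_a\ne1$. In the steady regime, messages of the second kind have finite mean delay.

Given the steady run, the number $J_n$ of active messages is thus a sum of independent indicators with uniformly bounded mean. So $J_n$ has all exponential moments. Since $|\tilde W_n|\le R^{J_n}$ for a constant $R\ge1$, the ergodic theorem applies. The averages of $\tilde W_n$ converge to $\Ex\tilde W_0$, which equals $\Psi(\nu z/\sigma)$ by the independence of the delays.

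Couple the actual run with the steady one, so that transitions and delays agree after a finite random step $n_1$. Fix $j$. For large $n$, no actual message emitted by step $n_1$ is active, and every active steady message emitted by step $n_1$ has delay above $j$. Hence $|W_n-\tilde W_n|$ is eventually at most $2R^{J_n}$ times the indicator that some active steady message has delay above $j$. The averages of this bound converge to its mean, which tends to zero as $j\to\infty$. This proves the asserted convergence.

The same holds given $s'$. Since the two laws of $N$ overlap, the limits agree. Thus $\Psi=\Psi'$ on the affine space $\mathcal A$ of all arrays $\nu z/\sigma$, restricted to the events that recur at $x$ or $x'$. This space lies in $1+\ell^1$ by the assumption on $I$.

Suppose that $\mathcal A$ is not dense for the supremum norm. As $|\sigma_{t,a}|=1$, the Hahn--Banach theorem gives an event $a$ and a nonzero summable sequence $v$ with $v*\nu_a=0$. The Fourier transform of $\nu_a$ then vanishes on an arc. This is impossible, because $\sum_{j\ge0}\nu_a(j)\zeta^j$ is continuous on the closed unit disc, holomorphic inside, and not identically zero.

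Lemma~\ref{unique} now gives $\Psi=\Psi'$. Take $w=1$ outside the steps $1,\dots,L$. The coefficients of the resulting polynomials are the values of $\mu_\chi$ and $\mu'_\chi$ on the cylinders of length $L$, so these measures coincide.
\end{proof}

\subsection{Verification of $\nu$-diagnosability}

\begin{theorem}\label{main}
Suppose that every observable event is light or heavy. Then $G$ is $\nu$-diagnosable if and only if it has no twin such that
\begin{equation}\label{cond}
b_a\ne0\ \Longrightarrow\ a\text{ is heavy and recurs at }x .
\end{equation}
In particular, if all events are light, then $G$ is $\nu$-diagnosable if and only if it has no balanced twin. Moreover, a system with no twin at all is $\nu$-diagnosable for arbitrary delay laws.
\end{theorem}

\begin{proof}
(\underline{Sufficiency}): Suppose that $G$ is not $\nu$-diagnosable. The two measures of Remark~\ref{sing} overlap. They are the increasing limits of their parts coming from runs with $q_{pn}$ recurrent. Hence some settled pair $(s,s')$ gives overlapping laws of $N$. Let $I$ consist of the events that have finite mean delay or recur neither at $x$ nor at $x'$. By Lemmas~\ref{survive} and~\ref{extend}, the pair extends to a twin whose imbalance vanishes on $I$. Nothing has been assumed about the laws so far, which proves the last statement. Since $\mu_1=\mu'_1$, the same observable events recur at $x$ and $x'$. If every event is light or heavy, the twin thus satisfies \eqref{cond}.

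(\underline{Necessity}): Let a twin $(s,s')$ satisfy \eqref{cond}. For almost every sequence $y$ under the nonzero measure $P_x\wedge P_{x'}$, each observable event that recurs at $x$ has a positive limiting frequency. Fix such a $y$. We show that the emissions of $s$ followed by $y$, and those of $s'$ followed by $y$, give overlapping laws of $N$. This suffices: a set separating the measures of Remark~\ref{sing} would separate these laws for almost every $y$.

By independence, it is enough to divide the two sets of messages into finitely many corresponding groups with overlapping arrival laws. Match as many messages of $s$ as possible with messages of $s'$ of the same event. Matched messages have overlapping arrival laws, by full support. Each unmatched message belongs to a heavy event that recurs at $x$. Give it its own family of messages of that event in $y$, with positive limiting frequency. The remaining messages are the same on both sides.

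It remains to compare one such family with and without its extra message. Let $I_i=[2^i,2^{i+1})$. Choose $i_0$ such that $2^{i_0}>|s|$ and the family has at least $c2^i$ emissions in $I_i$ for all $i\ge i_0$, with some $c>0$. For $l\in\{1,2\}$, modify the delays as follows. Independently for each $i\ge i_0$, select uniformly one message of the family emitted in $I_i$, and make its arrival uniform on $I_{i+l}$.

For a single message, the uniform law has density $O(2^{(\gamma-1)i})$ with respect to the true arrival law. The density of the $i$th modification is an average of at least $c2^i$ such densities, which are independent and have mean one. Its variance is therefore $O(2^{(\gamma-2)i})$. These variances are summable, so the products of the densities form a martingale bounded in $L^2$. Both modified laws are thus absolutely continuous with respect to the true one.

Use $l=1$ on the side without the extra message. On the other side use $l=2$, and make the arrival of the extra message uniform on $I_{i_0+1}$. On both sides we now observe the unselected messages, together with one independent uniform arrival in each $I_i$ with $i>i_0$. This common law is absolutely continuous with respect to both true laws, which therefore overlap.
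\end{proof}

\begin{theorem}\label{complexity}(Complexity).
Given $G$ and the set of heavy events, each of the following properties is coNP-complete: $G$ has no balanced twin; $G$ has no twin satisfying \eqref{cond}; $G$ has no modular twin.
\end{theorem}

\begin{proof}
To find a twin, guess a faulty recurrent state $x$ and a healthy recurrent state $x'$, and check $x\approx x'$ by \cite{chen}. A twin ending there is a path from $(x_0,x_0)$ to $(x,x')$ in the graph whose edges are pairs of transitions. Guess the set of edges that it uses, and check that this set is connected. Their positive multiplicities must satisfy the flow equations and a rational linear condition on $b$, which is computable in polynomial time in all three cases. Integer programming is in NP \cite{garey}.

For hardness, take an instance $U_1,\dots,U_n\subseteq E_o$ of exact cover \cite{garey}. The first step of $G$ is $f$ or an idle step. The healthy branch then emits each observable event once. The faulty branch decides at random, for each $i$, whether to emit the elements of $U_i$. Both branches end in idle self-loops, so their lengths can be equalized, no observable event recurs, and $V(x)=\{0\}$. A twin of any of the three kinds exists if and only if an exact cover exists.
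\end{proof}

\begin{example}(Verifying $\nu$-diagnosability).
By Example~\ref{twins}, $G_1$ and $G_2$ are $\nu$-diagnosable for every light law, however large its mean. A single spurious stroke is thus detected with an error tending to zero. The pump $G_3$ is $\nu$-diagnosable for no light law, however small its mean. Under a heavy law, none of the pumps is $\nu$-diagnosable. \hfill$\Box$
\end{example}

\section{Diagnosis Time and Transmission Efficiency}\label{eff}

Let the sensor of $a$ be at a fixed distance $D_a>0$. Let $\nu_a$ be geometric with mean $d_a=D_a/T$, that is,
\begin{equation}\label{geo}
\nu_a(j)=d_a^{\,j}/(1+d_a)^{j+1}.
\end{equation}
We put $d=1/T$ and let $d\to\infty$. Implied constants may depend on $G$, the distances and $\varepsilon$, but not on $d$. Distances between laws are taken in total variation.

\subsection{Hiding a Congruence}

In the next lemma, $mH_j$ stands for the emissions of a time block, which come in multiples of $m$, and $B_j$ for the messages carried over to the next block. One extra message stays hidden for exponentially many blocks.

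\begin{lemma}\label{hide}
Fix an integer $m\ge2$. Let $H_j,B_j$, $j\ge1$, be independent $\mathrm{Bin}(M,\frac12)$ variables. Put $B_0=0$ and
\[
U_j=mH_j+B_{j-1}-B_j .
\]
There is $c>0$ such that the distance between the laws of $(U_1,\dots,U_n)$ and $(U_1+1,U_2,\dots,U_n)$ tends to zero as $M\to\infty$, uniformly in $n\le e^{cM}$.
\end{lemma}

\begin{proof}
Let $\varphi(\xi)=((1+e^{i\xi})/2)^M$. Termwise integration and partial fractions give
\begin{align*}
\beta(y)&:=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\xi)e^{-i\xi y}\,d\xi\\
&=\frac{2^{-M}M!\,\sin\pi y}{\pi y(1-y)\cdots(M-y)}=2^{-M}\binom My
\end{align*}
for real $y$. This function is positive on $(-1,M+1)$. Its absolute values at the points of $\Z+1/m$ outside that interval sum to $O(2^{-M})$. The Fourier series of $e^{-i\xi/m}\varphi(\xi)$ shows that
\[
\sum_{y\in\Z+1/m}\beta(y)e^{i\xi y}=\varphi(\xi),\qquad|\xi|\le\pi .
\]
Let $\tilde H$ have law proportional to $\beta$ on $(\Z+1/m)\cap(-1,M+1)$. If $l(\xi)$ is an integer nearest to $m\xi/2\pi$, then
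\begin{equation}\label{char}
\Ex e^{i\xi m\tilde H}=e^{2\pi i\,l(\xi)/m}\varphi(m\xi)+O(2^{-M})
\end{equation}
for all real $\xi$. By Stirling's formula, the distance between the laws of $\tilde H$ and $H_1+1/m$ tends to zero.

Let $\mathcal L_j$ be the law of $(U_1,\dots,U_n)$ when $H_j$ alone is replaced by an independent copy of $\tilde H$. Then $\mathcal L_1$ is within $o(1)$ of the law of $(U_1+1,U_2,\dots,U_n)$, while $\mathcal L_{n+1}$ is the original law. It suffices to show that $\mathcal L_j$ and $\mathcal L_{j+1}$ are exponentially close.

The variables $H_j,H_{j+1},B_j$ enter only through the integer pair $(mH_j-B_j,\,mH_{j+1}+B_j)$. By \eqref{char}, its characteristic functions in the two cases are, up to $O(2^{-M})$,
\[
e^{2\pi i\,l(\xi)/m}\Phi\quad\text{and}\quad e^{2\pi i\,l(\xi')/m}\Phi,
\]
where $\Phi=\varphi(m\xi)\varphi(m\xi')\varphi(\xi'-\xi)$. These expressions agree if $l(\xi)\equiv l(\xi')\pmod m$. Otherwise, either $m\xi$ or $m\xi'$ is at distance at least $\pi/2$ from $2\pi\Z$, or $\xi'-\xi$ is at distance at least $\pi/m$ from it. Then $|\Phi|\le\cos^M(\pi/2m)$. By Fourier inversion, all point probabilities of the pair differ by an exponentially small amount. The pair takes $O(M^2)$ values, which completes the proof.
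\end{proof}

\subsection{Polynomial and Exponential Diagnosis Time}

\begin{theorem}\label{time}
Let the delays be as in \eqref{geo}, and suppose that $G$ has no balanced twin.
\begin{enumerate}
\item If $G$ has no modular twin, there is $k$ such that $K(\varepsilon)=O(d^k)$ for every $\varepsilon>0$.
\item If $G$ has a modular twin, there are $c,\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$ and all large $d$,
\[
e^{cd}\le K(\varepsilon)\le e^{O(d\log^2d)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(\underline{Upper bounds}): Choose $n_0\in p\mathbb N$ such that $q_{n_0}$ is recurrent with probability at least $1-\varepsilon/2$. There are finitely many settled pairs $(s,s')$ of length $n_0$. It suffices to test $s$ against $s'$ with an arbitrarily small fixed error. The diagnoser then announces a fault if some $s$ wins against every $s'$.

For each pair we give a statistic $Z_n$ of $Y$, not depending on $d$, whose averages over $n\in p\mathbb N$ have different almost sure limits given $s$ and given $s'$. We also give a function $W_n$ of $N_1,\dots,N_{n+L}$, with $L$ constant, such that $\Ex[W_n\mid Y]=Z_n$. For this we use that \eqref{geo} is invertible: by telescoping, $\nu z=w$ is solved by
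\begin{equation}\label{inv}
z_{t,a}=w_{t,a}+d_a(w_{t,a}-w_{t+1,a}).
\end{equation}
Below, $A$ bounds the $L^4$ norm, given $Y$, of the change in $W_n$ caused by resampling one delay.

\emph{Case 1: $\mu_1\ne\mu_1'$.} Some product $\prod_{j=1}^lY_{t_j,a_j}$, with $1\le t_1<\dots<t_l\le L$, has different means under these laws. Here $l$ and $L$ depend only on $x,x'$. Let $Z_n$ be its shift by $n$. Let $z^{(j)}$ be given by \eqref{inv} for the indicator of $(n+t_j,a_j)$. Let $W_n$ be the sum, over ordered $l$-tuples of distinct received messages, of the product of the values of $z^{(j)}$ at the $j$th message. Independence gives $\Ex[W_n\mid Y]=Z_n$. Only arrivals in $[n,n+L]$ contribute, and their number has bounded moments. Hence $A=O(d^l)$.

\emph{Case 2: $\mu_1=\mu_1'$, and $G$ has no modular twin.} By Lemma~\ref{extend}, the pair extends to a twin, and $b\notin V(x)$. Choose $\lambda\perp V(x)$ with $\lambda\cdot b\ne0$. All closed paths $r$ in the class of $x$ have the same ratio $\kappa=\lambda\cdot\#r/|r|$. Put
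\[
Z_n=\lambda\cdot S_n-\kappa n .
\]
After $s$, this is a function of $q_n$. It is therefore bounded, and its averages converge to a constant.

The end states of the twin have overlapping emission laws, so $Z_n$ is bounded with positive probability after $s'$ as well. Every closed path in the class of $x'$ is almost surely repeated arbitrarily many times in a row, and hence also has ratio $\kappa$. So the averages converge to a constant after $s'$ too. A continuation of the twin that is typical for both end states shows that the constants differ by $\lambda\cdot b$. By \eqref{inv}, we obtain $W_n$ on replacing $S_{n,a}$ with $\sum_{t\le n}N_{t,a}+d_aN_{n,a}$. Here $A=O(d)$.

\emph{Case 3: any pair.} Apply Lemma~\ref{extend} with $I=E_o$. As no twin is balanced, $\mu_\chi\ne\mu'_\chi$ for some $\chi$. In the notation of Lemma~\ref{survive}, there is thus an array $w$, equal to $\sigma$ outside the steps $1,\dots,L$, with $\Psi(w/\sigma)\ne\Psi'(w/\sigma)$. These two numbers are the limits of the averages of
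\[
Z_n=\omega^n\prod_{t\ge1}\prod_aw_{t-n,a}^{Y_{t,a}} .
\]
Define $W_n$ by \eqref{W} and \eqref{inv}. The entries of $z$ are $O(d)$ for $0\le t\le L$, and have modulus one elsewhere. For a constant $C$, independence gives
\[
\Ex\big[|W_n|^4\mid Y\big]\le\prod_{j\ge0}\big(1+Cd^4e^{-j/(Cd)}\big)=e^{O(d\log^2d)} .
\]
Hence $A=e^{O(d\log^2d)}$.

In all three cases, resampling the delay of the message emitted at $t$ changes $W_n$ only if $n\ge t-L$ and the old or the new delay is at least $n-t$. By H\"older's and Minkowski's inequalities, it changes $\sum_nW_n$ by $O(dA)$ in $L^2$. The Efron--Stein inequality \cite{boucheron} bounds the variance of a function of independent variables by the sum of the mean square changes under resampling. Given $Y$, the average of the $W_n$ available at step $K$ therefore has variance $O(d^2A^2/K)$. The averages of $Z_n$ converge at a speed independent of $d$. So $K=O(d^2A^2)$ suffices. Cases 1 and 2 prove the first statement, and Case 3 proves the upper bound in the second.

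(\underline{Lower bound}): Let $(s,s')$ be a modular twin, and let $\rho>0$ be the mass of $P_x\wedge P_{x'}$. Let $\mathcal P,\mathcal P'$ be the laws of $N$ given $s$ and $s'$. Let $\mathcal P''$ be its law when the emissions of $s'$ are followed by a sample of $P_x$. The distance between $\mathcal P'$ and $\mathcal P''$ is at most $1-\rho$. We show that $\mathcal P$ and $\mathcal P''$ are within $\rho/2$ on the first $e^{cd}$ steps. During that time, the error is then at least $\varepsilon_0=\frac\rho2\min\{\Pr(s),\Pr(s')\}$.

Since $b\in V(x)$, there are $m\ge2$ and an integer circulation $\phi$ with $|\phi|=0$ and $\#\phi=mb$. Let $u'$ be a large integer-valued multiple of the stationary circulation, and let $u=u'+\phi$. Then $u$ and $u'$ are closed paths at $x$ of equal length, and $\#u-\#u'=mb$. We may assume that $u$ contains each observable event $a$ that recurs at $x$ more than $|b_a|$ times.

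After step $|s|$, divide time into \emph{slots} of $|u|$ steps, and into \emph{blocks} $1,2,\dots$ of $\lfloor\eta d\rfloor$ slots. By \eqref{geo}, if a message is emitted before a block and arrives in it, the law of its position in the block depends only on its event.

Match as many messages of $s$ and $s'$ as possible by event, and couple their arrival blocks. For small $\eta$, large $J$ and all large $d$, the following holds with probability at least $1-\rho/4$: all messages of $s$ and $s'$ arrive in the blocks $2,\dots,J$, and matched messages arrive in the same block. Fix such $\eta$ and $J$.

Consider a slot of block $j-1$ that starts in $x$. An \emph{outcome} prescribes the path $u$ or $u'$, and an arrival block $j$ or $j+1$ for each of its messages. Each outcome has probability bounded below independently of $d$. Select pairs of outcomes whose arrival counts differ, respectively, by:
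\begin{itemize}
\item the addition of $mb$ to block $j$;
\item the transfer of $b$ from block $j$ to block $j+1$;
\item the transfer of $\mathbf e_a$ from block $j$ to block $j+1$, with one pair for each observable $a$ that recurs at $x$.
\end{itemize}
The slot can be sampled as follows. For each pair, with a fixed small probability, the slot is a \emph{switch} of that kind, and a fair coin selects one of the two outcomes. Otherwise it is drawn from the residual law. Both outcomes end in $x$, so the coins affect no other slot.

From any slot, a switch of a given kind occurs within a bounded number of slots with probability bounded below. Hence there is $M=\Theta(d)$ such that a block has at least $M$ switches of each kind, except with probability $e^{-\Omega(d)}$. For small $c$, this holds in all of the first $e^{cd}$ blocks with probability $1-o(1)$.

Assume that both good events occur. Condition on everything except the coins of the first $M$ switches of each kind in each block, and the positions within their arrival blocks of the messages from switches and from $s$ or $s'$. Let $R_j$ be the count vector of those messages in block $j$. Under both $\mathcal P$ and $\mathcal P''$, the observation is obtained from $(R_j)$ by the same random mechanism. It thus suffices to compare the laws of $(R_j)$. Under $\mathcal P''$, for $j\ge2$,
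\begin{align*}
R_j={}&r_j+(mH_j+B_{j-1}-B_j)\,b\\
&+\sum_a(B^a_{j-1}-B^a_j)\,\mathbf e_a .
\end{align*}
Here $r_j$ is fixed, $a$ ranges over the observable events that recur at $x$, $B_1=B_1^a=0$, and the other variables are independent $\mathrm{Bin}(M,\frac12)$.

Under $\mathcal P$, a bounded vector $v_j$ is added to $R_j$. These vectors are supported on events that recur at $x$, vanish for $j>J$, and sum to $b$. Adding them amounts to adding $b$ to $R_2$ and $\sum_{i>j}v_{i,a}$ to $B^a_j$ for $2\le j<J$. The latter are boundedly many bounded shifts of binomial variables, so they change the law by $o(1)$. By Lemma~\ref{hide}, adding $b$ to $R_2$ also changes the law by $o(1)$ on the first $e^{cd}$ blocks, if $c$ is small. The total distance is at most $\rho/4+o(1)$, as required.
\end{proof}

\begin{example}(Cost of a slow network).
Both $G_1$ and $G_2$ are $\nu$-diagnosable at every transmission efficiency. In $G_1$, the spurious stroke breaks the balance between strokes and elapsed steps, and it is found in time polynomial in $1/T$. In $G_2$, it breaks only a parity. Every diagnoser then needs time exponential in $1/T$ to reach a small error. \hfill$\Box$
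\end{example}

\section{Conclusion}\label{con}

Diagnosability of finite stochastic DES was characterized under independent delays with known light or heavy laws, for a diagnoser that sees arrival steps. For light laws, the channel has no influence on whether diagnosis is possible. For geometric laws, its influence on the diagnosis time is polynomial or exponential, according to the existence of a modular twin. Delay tails of exponent exactly two, and the factor $\log^2d$ in Theorem~\ref{time}, remain unresolved. The results also do not cover prognosis, unknown delay laws, or diagnosers that see only the order of arrivals.

\end{document}
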